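# Short Proofs and a Correction of Bounds for Raptor Codes under Maximum-Likelihood (ML) Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. (arXiv:1501.07323) state a lower bound and an upper bound on the ML decoding success probability of binary Raptor codes with a systematic Bernoulli pre-code. We prove their lower bound in full in a few lines. Their upper bound cannot be proved as stated, because it is false. It can be negative, and for the ideal soliton codes simulated in that paper it fails once sufficiently many packets are received. We give a corrected upper bound for the same ensemble and all of its parameters. The proof uses two facts: the size of a binary kernel is a power of two, and the joint law of three bits with sum zero is determined by their marginals. The corrected bound is at least as tight as the second-order Bonferroni bound. For the binomial degree distribution it implies the upper bound originally claimed.

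## I. Introduction

A Raptor code [1] applies a pre-code to the source packets and then an LT code [2] to the result. On an erasure channel, ML decoding amounts to solving a linear system, for example by inactivation decoding [3]. Its success probability is therefore the probability that a product of two random binary matrices has full column rank.

Rahnavard, Vellambi and Fekri [4] bounded the symbol erasure rate of LT and Raptor codes under ML decoding. Schotsch, Garrammone and Vary [5] gave word-level and symbol-level bounds for LT codes over finite fields. Wang et al. [6] considered the recovery of all source packets with a systematic random pre-code. Their main result has two parts: a lower bound [6, Theorem 2], from the union bound, and an upper bound [6, Theorem 3], from the Bonferroni inequality. All our statements about [6] refer to its January 2015 arXiv version. We have not examined the journal version.

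The closest later work is by Lázaro, Liva, Paolini and Bauch [7], [8], who treat general pre-codes and nonbinary fields. In [8] they obtain valid second-order bounds by classifying pairs of codewords by joint composition and applying the Bonferroni and Dawson–Sankoff inequalities. The existence of a valid second-order bound is thus already known. Our aim is a shorter argument for the binary ensemble of [6], in which pairs of codewords need no probability calculation beyond the one for a single codeword.

The contributions are as follows.

- We prove the lower bound of [6] exactly as stated (Theorem 2). The idea is still the first-moment argument of [5]–[7], and only the derivation is shorter.
- We prove a corrected upper bound for all parameters of the ensemble (Theorem 4). One three-bit identity handles both the pre-code and the LT code. A quadratic inequality replaces the Bonferroni inequality and lowers its coefficient from $1/2$ to $1/3$.
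- We disprove the upper bound stated in [6] (Propositions 6 and 7). We also show that it holds for the binomial degree distribution.

Both elementary tools are classical. Lemma 1 is Möbius inversion on the lattice of subspaces [9, Example 3.10.2], truncated after dimensions one and two. Lemma 3 is Fourier inversion on $\mathbb F_2^2$. For related second-moment calculations on Bernoulli matrices, see Wadayama [10]. No proof of our bounds or counterexamples relies on a cited result.

Section II describes the ensemble, Section III proves the bounds, and Section IV examines the upper bound of [6]. Section V concludes the paper.

## II. The Raptor Code Ensemble

Vectors and matrices are over $\mathbb F_2$, and $|\mathbf x|$ denotes Hamming weight. We put $0^0=1$, and binomial coefficients vanish outside their usual range.

Fix $1\le k\le n$, $m\ge k$, $\eta\in[0,1]$, and a distribution $(\Omega_1,\dots,\Omega_n)$ on the degrees $1,\dots,n$. The pre-code maps $\mathbf a\in\mathbb F_2^k$ to
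$$\mathbf G^{\rm pre}\mathbf a=(\mathbf a,\mathbf P\mathbf a)\in\mathbb F_2^n,$$
where $\mathbf P$ is an $(n-k)\times k$ matrix of independent Bernoulli$(\eta)$ entries.

The $m$ received packets correspond to the rows of an $m\times n$ matrix $\mathbf G^{\rm LT}$. These rows are independent of each other and of $\mathbf P$. Each row $\mathbf g$ is obtained by drawing a degree $d$ with probability $\Omega_d$ and then a uniform vector of weight $d$.

Let $\mathbf M=\mathbf G^{\rm LT}\mathbf G^{\rm pre}$. Decoding succeeds when the received packets determine the source packets, that is, when $\ker\mathbf M=\{\mathbf 0\}$. We denote this event by $A_m^k$.

Let $\mathbf p$ be a row of $\mathbf P$. For fixed vectors with $|\mathbf a|=i$ and $|\mathbf x|=r$,
$$\Pr(\mathbf p\mathbf a=0)=e(i):=\frac{1+(1-2\eta)^i}{2},\tag{1}$$
$$\Pr(\mathbf g\mathbf x=0)=J(r):=\sum_{d=1}^n\Omega_d\sum_{s\text{ even}}\frac{\binom rs\binom{n-r}{d-s}}{\binom nd}.\tag{2}$$
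Equation (1) follows from $\mathbb E(-1)^{\mathbf p\mathbf a}=(1-2\eta)^i$. Equation (2) counts the supports of size $d$ that meet the support of $\mathbf x$ in an even number $s$ of positions.

**Lemma 1.** *Let $N$ be the number of nonzero vectors in $\ker\mathbf M$. Then*
$$1-\mathbb EN\;\le\;\Pr(A_m^k)\;\le\;1-\mathbb EN+\tfrac13\,\mathbb E[N(N-1)].\tag{3}$$
*The upper bound is an equality if $k\le2$.*

*Proof.* The kernel is a subspace, so $N\in\{0,1,3,7,\dots\}$. On this set,
$$1-N\le\mathbf 1\{N=0\}\le\tfrac13(N-1)(N-3)=1-N+\tfrac13N(N-1),$$
and the second inequality is an equality for $N\le3$. Take expectations. ∎

## III. Performance Analysis of Raptor Codes

It remains to compute the two expectations in (3).

### A. Lower Bound on the Decoding Success Probability

**Theorem 2** ([6, Theorem 2]). *For the ensemble of Section II, $\Pr(A_m^k)\ge1-S$, where*
$$S=\sum_{i=1}^k\binom ki\sum_{r=i}^{n-k+i}D(i,r)J(r)^m,\qquad D(i,r)=\binom{n-k}{r-i}e(i)^{n-k-r+i}\bigl(1-e(i)\bigr)^{r-i}.$$

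*Proof.* Fix $\mathbf a$ of weight $i\ge1$. By (1), $|\mathbf P\mathbf a|$ is binomial with parameters $n-k$ and $1-e(i)$. Hence $\mathbf G^{\rm pre}\mathbf a$ has weight $r$ with probability $D(i,r)$. Given $\mathbf P$, a codeword of weight $r$ is annihilated by all $m$ LT rows with probability $J(r)^m$. Summing over $\mathbf a\ne\mathbf 0$ gives $\mathbb EN=S$, and Lemma 1 applies. ∎

### B. Upper Bound on the Decoding Success Probability

Three bits with sum zero form one of the patterns $000,011,101,110$. We number these patterns $0,1,2,3$.

**Lemma 3.** *Let three random bits have sum zero, and let the $j$th bit vanish with probability $\alpha_j$. Then the four patterns have probabilities*
$$\pi_0=\frac{\alpha_1+\alpha_2+\alpha_3-1}{2},\qquad \pi_j=\alpha_j-\pi_0\quad(j=1,2,3).$$

*Proof.* The $j$th bit vanishes exactly in patterns $0$ and $j$, so $\alpha_j=\pi_0+\pi_j$. Adding these three equations gives $\alpha_1+\alpha_2+\alpha_3=1+2\pi_0$. ∎

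Three vectors with sum zero have *type* $\mathbf w=(w_0,w_1,w_2,w_3)$ if pattern $j$ occurs in $w_j$ coordinates. The $j$th vector then has weight
$$\mathbf w^{(j)}:=w_1+w_2+w_3-w_j\qquad(j=1,2,3).$$
For a function $f$, put
$$\Phi_f(\mathbf w)=\frac{f(\mathbf w^{(1)})+f(\mathbf w^{(2)})+f(\mathbf w^{(3)})-1}{2}.$$
Let $\mathcal W$ be the set of types with sum $k$ and all three weights $\mathbf w^{(j)}\ge1$. We write $\binom k{\mathbf w}$ for the multinomial coefficient.

**Theorem 4.** *For the ensemble of Section II,*
$$\Pr(A_m^k)\le1-S+\tfrac13T,\tag{4}$$
*with equality if $k\le2$. Here*
$$T=\sum_{\mathbf w\in\mathcal W}\binom k{\mathbf w}\sum_{\mathbf t}\binom{n-k}{\mathbf t}\Bigl(\prod_{j=0}^3\pi_j(\mathbf w)^{t_j}\Bigr)\,\Phi_J(\mathbf w+\mathbf t)^m,\tag{5}$$
*where $\mathbf t$ ranges over the types with sum $n-k$, $\pi_0(\mathbf w)=\Phi_e(\mathbf w)$, and $\pi_j(\mathbf w)=e(\mathbf w^{(j)})-\Phi_e(\mathbf w)$ for $j=1,2,3$.*

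*Proof.* The number $N(N-1)$ counts the ordered pairs of distinct nonzero kernel vectors. Equivalently, it counts the triples $(\mathbf a_1,\mathbf a_2,\mathbf a_3)$ of nonzero kernel vectors with sum zero. In $\mathbb F_2^k$ there are $\binom k{\mathbf w}$ zero-sum triples of each type $\mathbf w\in\mathcal W$. Fix one of them.

By (1) and Lemma 3, each row of $\mathbf P$ maps this triple to pattern $j$ with probability $\pi_j(\mathbf w)$. So $(\mathbf P\mathbf a_1,\mathbf P\mathbf a_2,\mathbf P\mathbf a_3)$ has type $\mathbf t$ with probability $\binom{n-k}{\mathbf t}\prod_j\pi_j(\mathbf w)^{t_j}$. The three codewords $\mathbf G^{\rm pre}\mathbf a_j$ then have type $\mathbf w+\mathbf t$.

Given $\mathbf P$, equation (2) and Lemma 3 show that each LT row annihilates all three codewords with probability $\Phi_J(\mathbf w+\mathbf t)$. The $m$ rows are independent, so $\mathbb E[N(N-1)]=T$. Now apply Lemma 1. ∎

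Expression (5) has six free summation indices, as does the expression in [6]. The Bonferroni inequality with the same exact moments gives only $1-S+T/2$. The equality case shows that the coefficient $1/3$ cannot be lowered in general.

### C. A Special Case of the Bounds

**Corollary 5.** *Let $k\ge2$ and $\Omega_d=\binom nd/(2^n-1)$ for $1\le d\le n$. Put $\rho=(2^{n-1}-1)/(2^n-1)$ and $\sigma=(3\rho-1)/2$. Then*
$$1-(2^k-1)\rho^m\le\Pr(A_m^k)\le1-(2^k-1)\rho^m+\tfrac13(2^k-1)(2^k-2)\sigma^m.$$

*Proof.* Each LT row is uniform on the nonzero vectors, so $J(r)=\rho$ for $r\ge1$. Hence $S=(2^k-1)\rho^m$ and $T=(2^k-1)(2^k-2)\sigma^m$. ∎

Since $\rho^2-\sigma=(1-\rho)(1-2\rho)/2$ and $\rho\le1/2$, we have
$$0\le\sigma\le\rho^2\le\tfrac14\le\rho^3+(1-\rho)^3.\tag{6}$$
Corollary 5 therefore implies [6, Corollaries 4 and 5]. The latter has $\frac12\{\rho^3+(1-\rho)^3\}^m$ in place of our $\frac13\sigma^m$. We read the binomial distribution on $n$ packets, as the proofs and Table I of [6] do.

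## IV. Examination of the Earlier Upper Bound

Put $\bar J=1-J$. After its binomial coefficients are combined and a misprinted summation index is corrected, [6, Theorem 3] asserts that
$$\Pr(A_m^k)\le1-S+\tfrac12T^*,\tag{7}$$
where
$$T^*=\sum_{\mathbf w\in\mathcal W}\binom k{\mathbf w}\sum_{r_1,r_2,r_3}\Bigl(\prod_{j=1}^3D(w_j,r_j)\Bigr)B(\mathbf r)^m,\qquad B(\mathbf r)=\prod_{j=1}^3J(r_j)+\prod_{j=1}^3\bar J(r_j),$$
and $w_j\le r_j\le n-k+w_j$. The indices $w_0,w_1,w_2$ of [6] are our $w_3,w_2,w_1$.

We use three properties of this sum:

- The coefficients of the terms $B(\mathbf r)^m$ are nonnegative and add up to $(2^k-1)(2^k-2)$.
- In each term, at least two of $r_1,r_2,r_3$ are positive.
- $D(0,0)=J(0)=1$.

For the binomial distribution with $k\ge2$, $B(\mathbf r)$ equals $\rho^2$ or $\rho^3+(1-\rho)^3$. By (6) we get $T\le T^*$, so (7) follows from Theorem 4 in that case.

In general, the derivation of (7) breaks down at [6, Eq. (24)]. That step treats the products of one LT row with three codewords as independent. The codewords come from disjoint columns of $\mathbf G^{\rm pre}$, but all three are multiplied by the same row, so the products can be dependent.

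### A. The Bound Can Be Negative

**Proposition 6.** *Let $n=10$, $k=m=2$ and $\Omega_1=\Omega_{10}=1/2$. The right side of (7) is negative for all sufficiently small $\eta\ge0$.*

*Proof.* The right side is a polynomial in $\eta$, so it suffices to take $\eta=0$. Then $D(i,i)=1$, $J(1)=0.45$ and $J(2)=0.9$. Therefore
$$S=2(0.45)^2+(0.9)^2=1.215.$$
The set $\mathcal W$ consists of the three types in which $(w_1,w_2,w_3)$ is a permutation of $(1,1,0)$. Each has $\binom 2{\mathbf w}=2$ and $B=J(1)^2$. The right side of (7) is thus
$$1-1.215+3(0.45)^4=-0.09198125<0.\qquad∎$$

At $\eta=0$, an LT row annihilates the whole pre-code with probability $0.4$, whereas (7) uses $0.45^2$. Theorem 4 gives the exact success probability, $1-1.215+2(0.4)^2=0.105$.

### B. Failure for the Ideal Soliton Distribution

The ideal soliton distribution has $\Omega_1=1/n$ and $\Omega_d=1/(d(d-1))$ for $2\le d\le n$. For this distribution, no constant factor repairs (7).

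**Proposition 7.** *Let $\Omega$ be the ideal soliton distribution, and fix $n\ge21$, $2\le k\le n$, $0\le\eta<1$ and $c>0$. Then*
$$\Pr(A_m^k)>1-S+cT^*$$
*for all sufficiently large $m$.*

*Proof.* Put $h=\frac1n\sum_{d=1}^n\frac1d$, and let $q$ be the probability that the first two entries of an LT row vanish. Appendix A shows that
$$q>(1-h)^2\qquad\text{and}\qquad h\le J(r)\le1-h\quad(1\le r\le n).\tag{8}$$

In a term of $T^*$, suppose without loss of generality that $r_1,r_2\ge1$. Then $B(\mathbf r)$ is a convex combination of $J(r_1)J(r_2)$ and $\bar J(r_1)\bar J(r_2)$. Both are at most $(1-h)^2$ by (8). Hence
$$T^*\le4^k(1-h)^{2m}.$$

If the first two columns of $\mathbf P$ and of $\mathbf G^{\rm LT}$ vanish, then so do the first two columns of $\mathbf M$, and $N\ge3$. Since $S=\mathbb EN$,
$$\Pr(A_m^k)-1+S=\mathbb E\max(N-1,0)\ge2(1-\eta)^{2(n-k)}q^m.$$
Because $q>(1-h)^2$, this exceeds $c\,4^k(1-h)^{2m}$ for large $m$. ∎

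Proposition 7 covers the pre-codes $(n,k,\eta)=(21,20,0.3)$ and $(21,20,0.7)$ simulated in [6]. It is a statement about large $m$, and we make no claim about the overheads plotted there.

## V. Conclusion

For binary Raptor codes with a systematic Bernoulli pre-code, we have shown that
$$1-S\le\Pr(A_m^k)\le1-S+T/3.$$
The left inequality is the lower bound of [6]. The right inequality replaces the upper bound of [6], which holds for the binomial degree distribution but is false in general. Both follow from Lemma 1, and Lemma 3 reduces the second moment to the two single-vector probabilities (1) and (2).

## Appendix A: Proof of (8)

Let $\mathbf g=(g_1,\dots,g_n)$ be an LT row with the ideal soliton distribution, where $n\ge21$. Then
$$\Pr(g_1=1)=\sum_{d=1}^n\Omega_d\frac dn=h,\qquad \Pr(g_1=g_2=1)=\sum_{d=2}^n\Omega_d\frac{d(d-1)}{n(n-1)}=\frac1n.$$
Thus $J(1)=1-h$ and $q=1-2h+1/n$. For $n\ge21$ we have $nh\le1+\ln n<\min\{\sqrt n,\,n/5\}$. So $h<1/5$ and $h^2<1/n$, and the latter gives $q>(1-h)^2$.

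For the lower bound on $J$, keep only the term of degree two:
$$J(r)\ge\frac12\left(1-\frac{r(n-r)}{\binom n2}\right)\ge\frac{n-2}{4(n-1)}>\frac15>h.$$

For the upper bound, we show that $J$ is convex. Put
$$\lambda(r)=2J(r)-1=\mathbb E\prod_{i\le r}(1-2g_i).$$
The entries of $\mathbf g$ are exchangeable, so for $0\le r\le n-2$,
$$\lambda(r+2)-2\lambda(r+1)+\lambda(r)=4\,\mathbb E\Bigl[g_{r+1}g_{r+2}\prod_{i\le r}(1-2g_i)\Bigr].$$

Condition on $g_{r+1}=g_{r+2}=1$. Since $\Omega_d\,d(d-1)=1$ for $d\ge2$, the weight of the other $n-2$ entries is uniform on $\{0,\dots,n-2\}$. Given that weight, their support is uniform. This is also the law of $n-2$ tosses of a coin whose bias $\theta$ is uniform on $[0,1]$, because
$$\int_0^1\binom{n-2}{j}\theta^j(1-\theta)^{n-2-j}\,d\theta=\frac1{n-1}\qquad(0\le j\le n-2).$$
The second difference of $\lambda$ therefore equals $\frac4n\int_0^1(1-2\theta)^r\,d\theta$, which is nonnegative.

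By convexity, $J(r)\le\max\{J(1),J(n)\}$ for $1\le r\le n$. Finally, $J(n)$ is the probability of an even degree, so
$$J(n)\le1-\Omega_3-\Omega_5=\tfrac{47}{60}<\tfrac45<1-h.\qquad∎$$
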